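# Worst-Case Optimality of the Interval-Passing Algorithm for Non-Negative Matrices with a Given Stopping Distance, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $A$ be a non-negative measurement matrix with stopping distance at least $s$ and at most $d$ nonzero entries per column. Noise-free measurements determine every signal of sparsity below $s/2$, and an elementary argument shows that the Interval-Passing Algorithm (IPA) recovers every non-negative signal of sparsity at most $(s-2)/d$. We prove that the smaller of these two numbers is, asymptotically, the computational limit. For every fixed $d\ge3$ and $\varepsilon>0$, unless NP = RP, no randomized polynomial-time algorithm recovers all non-negative signals of sparsity $(1+\varepsilon)s/d$ on all such matrices. This remains true for column-regular matrices with bounded row weight, linear stopping distance and arbitrarily small constant undersampling ratio. The hard matrices have rational nonzero entries in $[1,2]$ and need not be binary. Under the same assumption, no constant fraction of the stopping distance can be guaranteed for signed signals, or for error correction with LDPC codes over a fixed finite field.**

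***Index Terms*—Compressed sensing, computational complexity, interval-passing algorithm, low-density parity-check codes, stopping distance, stopping sets.**

## I. Introduction

Compressed sensing asks for a $k$-sparse vector $\mathbf x\in\mathbb R^n$, given $\mathbf y=A\mathbf x\in\mathbb R^m$. The general problem is NP-hard [1], so one looks for properties of $A$ that permit fast reconstruction. When $A$ and $\mathbf x$ are non-negative, one of the simplest methods is the Interval-Passing Algorithm (IPA), which repeatedly tightens a lower and an upper bound on each entry of $\mathbf x$. Chandar *et al.* [2] analyzed it on binary expander matrices, building on the counter braid decoder of Lu *et al.* [3]. Ravanmehr *et al.* [4] extended it to arbitrary non-negative matrices.

The failures of the IPA are tied to stopping sets, which also govern iterative erasure decoding of low-density parity-check (LDPC) codes [5]. The IPA fails if the support of the signal contains a stopping set, and it can fail on smaller supports too [4], [6]. The authors of [4] left the exact influence of the stopping distance for future work. Yakimenka and Rosnes [7] later characterized the failing supports, which they named termatiko sets. These results describe where one algorithm stops. They do not say whether a better algorithm could make fuller use of a large stopping distance.

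In this paper we answer that question in the worst case. Suppose that $A$ is non-negative, has stopping distance at least $s$, and has column weights at most $d$, where $d\ge3$ is fixed.

- The IPA recovers every non-negative signal with $k\le(s-2)/d$ (Theorem 1).
- For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm that always recovers non-negative signals with $k\le(1+\varepsilon)s/d$ would imply NP = RP (Theorem 2).

Signals remain uniquely determined for all $k<s/2$. Thus, if NP ≠ RP, there is a sharp computational threshold at $s/d$, strictly inside the uniqueness region, and the IPA reaches it. Theorem 1 is a short consequence of the failure mechanism described in [2], [7]. Our contribution is the converse. Its proof also shows that without non-negativity of the signal the threshold is zero, even if all rows and columns have weight at most three (Theorem 3).

The closest hardness results concern bounded-distance decoding. Dumer *et al.* [8] proved hardness for linear codes just beyond half the minimum distance. Kudria and Luo [9] recently crossed that radius. They proved randomized NP-hardness for lattices at every fixed fraction of the minimum distance, with a companion result for codes. A promise on the stopping distance is stronger than one on the minimum distance, because it must be met by the particular rows supplied to the decoder. Closing the gap with redundant rows can take exponentially many of them [10]. McGregor and Milenkovic [11] showed that the stopping distance is hard to approximate, which is a different task from recovery when it is known to be large. We are not aware of a published hardness result for the latter task.

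Our reduction uses several known ideas. Austrin and Khot [12] and Bhattiprolu *et al.* [13] related low weight to low rank in tensor codes, the latter also over the reals. Guruswami *et al.* [14] obtained rank gaps from moment matrices, and our Lemma 5 is a combinatorial relative of the flat extension argument [15]. Peeling with a few symbolic unknowns is familiar from the Maxwell decoder [16]. Uniqueness comes from isolation [17], [18]. The difficulty here is that a stopping set need not support any kernel vector, so there is no vector to which a rank argument could be applied. Lemma 4 overcomes this by giving a polynomial-size system on which peeling reproduces the linear algebra that we need.

Section II fixes notation and states the external tools. Section III describes the IPA and proves its guarantee. Section IV proves the matching hardness result. Section V treats column-regular matrices, signed signals and finite fields, and Section VI discusses what remains open.

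## II. Preliminaries

Throughout, $\mathbb F$ is either $\mathbb Q$ or a fixed finite field $\mathbb F_q$. We put $\beta=1$ in the first case and $\beta=1-1/q$ in the second. We write $[N]=\{1,\dots,N\}$, and $\|\mathbf x\|_0$ is the number of nonzero entries of $\mathbf x$.

### A. Stopping Sets and LDPC Matrices

The Tanner graph of $A=(a_{cv})$ joins the measurement node $c$ to the variable node $v$ when $a_{cv}\ne0$. Neighborhoods are denoted by $\mathcal N(\cdot)$. The weight of a row or column is its number of nonzero entries.

*Definition 1 [5]:* A set $S$ of variable nodes is a *stopping set* if no measurement node has exactly one neighbor in $S$. The *stopping distance* $s(A)$ is the least size of a nonempty stopping set, or $\infty$ if there is none.

We use the same terms for a linear system, referring to its coefficient matrix. The support of a kernel vector is a stopping set. Hence $A\mathbf x=\mathbf y$ has at most one $k$-sparse solution if $2k<s(A)$.

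For $b$ dividing $N$, let $\mathcal E(N,\Delta,b)$ be Gallager's ensemble [19]. One draws $\Delta$ independent uniform partitions of $[N]$ into blocks of size $b$, and takes the indicator vectors of all $\Delta N/b$ blocks as rows. The following standard estimates are proved in the Appendix.

*Lemma 1:* Let $b\ge2$ and let $H$ be drawn from $\mathcal E(N,\Delta,b)$.

(a) If $\Delta\ge3$, then $s(H)>N/(10^5b^3)$ with probability at least $1/2$.

(b) If $\Delta=4\lceil\log_2b\rceil+44$, then the following holds with probability at least $1/2$. In every $S\subseteq[N]$ with $|S|\le N/(64b)$, at least half of the elements lie in a row that contains no other element of $S$.

### B. The Recovery Problem

*Definition 2:* A *recovery instance* over $\mathbb F$ is a tuple $(A,\mathbf y,s,k)$ such that $2k<s\le s(A)$ and $\mathbf y=A\mathbf x$ for some $\mathbf x$ with $\|\mathbf x\|_0\le k$. It is *non-negative* if $\mathbb F=\mathbb Q$ and both $A$ and $\mathbf x$ are non-negative. A class of instances is *hard* if NP = RP follows from the existence of a randomized polynomial-time algorithm that outputs $\mathbf x$ with probability at least $2/3$ on every instance of the class.

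Rational numbers are written in binary. The algorithm is not asked to verify any of the promises. We use two published results.

*Fact 1 (PCP theorem, independent set form [20]):* There are rational constants $0<\kappa_0<\kappa_1<1$ such that every language in NP has a polynomial-time reduction to graphs with the following property. For a yes-instance, some independent set contains at least a fraction $\kappa_1$ of the vertices. For a no-instance, every independent set contains at most a fraction $\kappa_0$.

*Fact 2 (isolation lemma [17]):* Give the elements of $[N]$ independent uniform weights from $[2N]$. Then any fixed nonempty family of subsets of $[N]$ has a unique member of minimum total weight with probability at least $1/2$.

## III. Interval-Passing Algorithm

### A. Description of the Algorithm

Let $A$ be non-negative with no zero column, and let $\mathbf y=A\mathbf x$ with $\mathbf x\ge0$. Up to the edge weights, a variable node in [4] sends the same interval $[\mu_v,M_v]$ to all its neighbors. The algorithm therefore starts from $\mu_v^{(0)}=0$ and $M_v^{(0)}=\min_{c\in\mathcal N(v)}y_c/a_{cv}$, and iterates

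$$\mu_v^{(l)}=\max\Big\{0,\ \max_{c\in\mathcal N(v)}\frac{y_c-\sum_{v'\ne v}a_{cv'}M_{v'}^{(l-1)}}{a_{cv}}\Big\},\qquad M_v^{(l)}=\min_{c\in\mathcal N(v)}\frac{y_c-\sum_{v'\ne v}a_{cv'}\mu_{v'}^{(l-1)}}{a_{cv}}.\tag{1}$$

Its estimate is the vector of lower bounds. By induction on $l$, the intervals are nested and contain $x_v$.

### B. Guaranteed Recovery

*Theorem 1:* Let $A$ be non-negative with column weights at most $d$. If $\mathbf x\ge0$ is $k$-sparse and $dk\le s(A)-2$, then the IPA recovers $\mathbf x$ within $2k$ iterations.

*Proof:* Let $\mathcal L_l=\{v:\mu_v^{(l)}<x_v\}$ and $\mathcal U_l=\{v:M_v^{(l)}>x_v\}$. The sets $\mathcal L_l$ decrease from $\mathcal L_0=\operatorname{supp}\mathbf x$. It suffices to rule out $\mathcal L_l=\mathcal L_{l+2}=\mathcal L\ne\emptyset$.

Suppose this happens, and put $\mathcal U=\mathcal U_{l+1}$. By (1), every measurement node adjacent to $v\in\mathcal U$ has a neighbor in $\mathcal L\setminus\{v\}$. Likewise, every measurement node adjacent to $v\in\mathcal L$ has a neighbor in $\mathcal U\setminus\{v\}$.

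Grow a set $S\subseteq\mathcal L\cup\mathcal U$ from one node of $\mathcal L$. As long as some $c$ has exactly one neighbor $v$ in $S$, add another neighbor of $c$, taken from $\mathcal L$ if $v\in\mathcal U$ and from $\mathcal U$ otherwise. Each $c$ used lies in $\mathcal N(\mathcal L)$ and is used only once. We end with a stopping set of size at most $1+dk<s(A)$, a contradiction. ■

*Example 1:* Take a path that alternates between $h+1$ *plus* nodes and $h$ *minus* nodes. Attach $d-2$ further plus nodes to each minus node. Regard the $dh+1$ nodes as variables, and for each edge measure the sum of its two ends. The only nonempty stopping set is the whole tree, so $s(A)=dh+1$. The indicators of the minus nodes and of the plus nodes give the same measurements. The IPA keeps both within its intervals, so it fails at sparsity $h=(s(A)-1)/d$.

This matrix has a one-dimensional kernel, and another algorithm would find the sparser solution at once. In the next section we join many such trees so that no efficient algorithm can, unless NP = RP.

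## IV. Analysis

The reduction has four steps. First we encode an independent set as the only common zero, up to scaling, of some linear and quadratic polynomials. Next we study what peeling can deduce about linear forms. We then build a linear system whose unknowns are values of polynomials at that zero. On a designated list of unknowns, the solution is sparse and non-negative, whereas every nonempty stopping set covers almost the whole list. Finally we replace each unknown by a tree as in Example 1. Finite fields are carried along for use in Section V.

### A. Isolating a Solution

Choose a constant $i_0$ so large that $b=\lfloor\kappa_0^{-i_0}/64\rfloor\ge2$ and $\Delta=4\lceil\log_2b\rceil+44$ satisfy

$$\frac{\Delta}{b}\log_2(b+1)\le\frac{\kappa_1^{i_0}}2.\tag{2}$$

This is possible because the left side is $O(i_0^2\kappa_0^{i_0})$. Put $\gamma=1/(64b)\ge\kappa_0^{i_0}$.

Replace the graph of Fact 1 by $b$ disjoint copies of its $i_0$th lexicographic power. The independence number is multiplicative under this product. We obtain a graph $G$ on $[N]$, with $b\mid N$, whose independence number is at least $\kappa_1^{i_0}N$ for a yes-instance and at most $\gamma N$ for a no-instance.

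The reduction makes the following independent random choices.

1) Draw $H$ from $\mathcal E(N,\Delta,b)$ and a uniform $\mathbf o\in\{0,1\}^N$. Form $H'$ by multiplying column $a$ of $H$ by $(-1)^{o_a}$.

2) Draw *isolating equations* $\sum_a\omega_{i,a}v_a=W$ for $i\in[j]$. Over $\mathbb Q$, take $j=1$, each $\omega_{1,a}$ uniform in $[2N]$, and $W$ uniform in $[2N^2]$. Over $\mathbb F_q$, take $j$ uniform in $[N+1]$, each $\omega_{i,a}$ uniform in $\mathbb F_q$, and $W=1$.

Let $\mathcal S$ be the set of nonzero $\mathbf v\in\{0,1\}^N$ that have independent support and satisfy $H'\mathbf v=0$ over $\mathbb F$. Call the choices *successful* if $H$ has the property of Lemma 1(b) and exactly one $\mathbf v^*\in\mathcal S$ satisfies the isolating equations. In that case $\|\mathbf v^*\|_0>\gamma N$, because the support of $\mathbf v^*$ is a stopping set of $H$.

*Lemma 2:* For a yes-instance, the choices are successful with probability $\Omega(N^{-2})$.

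*Proof:* With probability at least $1/2$, the matrix $H$ has the required property. Fix such an $H$ and an independent set $I$ with $|I|\ge\kappa_1^{i_0}N$. By (2), the integer vector $H\mathbf o$ takes at most $(b+1)^{\Delta N/b}\le2^{|I|/2}$ values.

Condition on $\mathbf o$ outside $I$. Of its $2^{|I|}$ completions, at most $2^{|I|/2}$ share their value of $H\mathbf o$ with no other completion. So with probability at least $1/2$ there is an $\mathbf o'\neq\mathbf o$ that agrees with $\mathbf o$ outside $I$ and has $H\mathbf o'=H\mathbf o$. Put $v_a=|o'_a-o_a|$. Then $H'\mathbf v=H(\mathbf o'-\mathbf o)=0$, so $\mathcal S\ne\emptyset$.

Over $\mathbb Q$, Fact 2 shows that with probability at least $1/(4N^2)$ the minimum weight in $\mathcal S$ is attained once and equals $W$.

Over $\mathbb F_q$ we argue as in [18]. With probability $1/(N+1)$, the number $j$ is the least one with $q^j\ge2|\mathcal S|$. Distinct nonzero binary vectors are linearly independent, so the members of $\mathcal S$ satisfy the equations pairwise independently, each with probability $q^{-j}$. Exactly one does so with probability at least $|\mathcal S|q^{-j}(1-|\mathcal S|q^{-j})\ge1/(4q)$. ■

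In the analysis below we assume that the choices are successful. The constructions themselves never use $\mathbf v^*$ and can be carried out in any case.

Introduce coordinates $z$, $u_a$ and $\pi_{i,a}$ for $a\in[N]$ and $i\in[j]$. With the convention $\pi_{i,0}=0$, the *axioms* are the entries of $H'\mathbf u$ together with the linear forms

$$\pi_{i,a}-\pi_{i,a-1}-\omega_{i,a}u_a\qquad\text{and}\qquad\pi_{i,N}-Wz.$$

The *labels* are the forms $u_a$ and $z-u_a$. The *conflicting pairs* of labels are $\{u_a,z-u_a\}$ for $a\in[N]$, and $\{u_a,u_{a'}\}$ for each edge $aa'$ of $G$.

Let $\mathbf p^*$ be the point with $z=1$ and $\mathbf u=\mathbf v^*$ at which all axioms vanish. A label is *false* if it vanishes at $\mathbf p^*$. Every conflicting pair contains a false label. Conversely:

(U) *If all axioms and at least one member of every conflicting pair vanish at a point $\mathbf p\ne0$, then $\mathbf p$ is a nonzero multiple of $\mathbf p^*$.*

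Indeed, each $u_a(\mathbf p)$ is $0$ or $z(\mathbf p)$, so $z(\mathbf p)=0$ would force $\mathbf p=0$. After scaling to $z=1$, the vector $\mathbf u$ is binary, has independent support, and satisfies all the equations. It is nonzero since $W\ne0$, so it equals $\mathbf v^*$.

### B. Closed Sets of Linear Forms

Fix an integer $t\ge2$ such that $\theta=1/(t+1)$ satisfies $(1-\gamma)^t\le\theta/8$. Put

$$r=8t^2(t+1)+1,\qquad w=r+b,\qquad L=4tb\,N^{2+\lceil\log_2b\rceil}.$$

Here $t$, $r$ and $w$ are absolute constants.

Let $\mathcal F$ be the set of linear forms with at most $w$ nonzero coefficients. Over $\mathbb Q$ we also require the coefficients to be integers of absolute value at most $wL^2$, and we let $\mathcal F_0\subseteq\mathcal F$ consist of the forms whose coefficients have absolute value at most $L$. Over $\mathbb F_q$ we put $\mathcal F_0=\mathcal F$. The set $\mathcal F$ has polynomial size, and $\mathcal F_0$ contains all coordinates, axioms and labels.

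A *test form* is a random form

$$u_{a_1}+\dots+u_{a_t}-hz,\tag{3}$$

with $(a_1,\dots,a_t,h)$ uniform in $[N]^t\times\{0,\dots,t\}$. It lies in $\mathcal F_0$, and it vanishes at $\mathbf p^*$ with probability at least $\theta$.

*Definition 3:* A set $\Phi\subseteq\mathcal F$ is *closed* if it contains the axioms and every form of $\mathcal F$ that is a linear combination of at most $2w$ members of $\Phi$. We write $\operatorname{pr}(\Phi)$ for the probability that a test form lies in $\Phi$, and $V(\Phi)$ for the linear span of $\Phi\cap\mathcal F_0$.

One may think of $\Phi$ as the forms whose values are known when peeling halts.

*Lemma 3:* If $\Phi\ne\mathcal F$ is closed, then more than $\gamma N$ of the forms $u_a$ lie outside $\Phi$.

*Proof:* Let $S=\{a:u_a\notin\Phi\}$. If $0<|S|\le\gamma N$, then some row of $H'$ contains exactly one $a\in S$. The form $u_a$ is a combination of that axiom and $b-1$ other members of $\Phi$, a contradiction. If $S=\emptyset$, the remaining axioms put each $\pi_{i,a}$ in $\Phi$ in turn, and then $z$, since $W\neq0$. All coordinates now lie in $\Phi$, so $\Phi=\mathcal F$. ■

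The next lemma says that a closed set with even a small share of the test forms behaves like a subspace of bounded codimension.

*Lemma 4:* Let $\Phi$ be closed with $\operatorname{pr}(\Phi)>\theta/4$. Then $V(\Phi)$ has codimension at most $r$ in the space of all linear forms, and every label in $V(\Phi)$ belongs to $\Phi$.

*Proof:* We first express most of the $u_a$ through a bounded number of coordinates. For $R\subseteq[N]$, let $C(R)$ be the set of $a\in[N]$ such that

$$u_a+u_{a_2}+\dots+u_{a_t}-hz\in\Phi\quad\text{for some }a_2,\dots,a_t\in R\text{ and }h\in\{0,\dots,t\}.$$

The set $C(R)$ increases with $R$. Start with $R=\emptyset$. Whenever adding at most $t-1$ indices to $R$ would enlarge $C(R)$ by more than $\theta N/(8t)$, add them. This stops after fewer than $8t/\theta$ steps, with $|R|\le r-1$.

If the test form (3) lies in $\Phi$, then each $a_i$ lies in $C(R\cup\{a_{i'}:i'\ne i\})$. Conditioned on the other indices, $a_i$ lies in this set but outside $C(R)$ with probability at most $\theta/(8t)$. Hence

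$$\theta/4<\operatorname{pr}(\Phi)\le(|C(R)|/N)^t+\theta/8.$$

By the choice of $t$, this gives $|C(R)|>(1-\gamma)N$.

We now express all coordinates. Call $z$ and the $u_a$ with $a\in R$ *basic*. There are at most $r$ of them. For every coordinate $\zeta$ we find a form $\rho(\zeta)$ in the basic coordinates such that

$$\zeta-\rho(\zeta)\in\Phi\cap\mathcal F_0.\tag{4}$$

Over $\mathbb Q$ these forms have integer coefficients, and we track their *height*, the sum of the absolute values of the coefficients. Heights are ignored over $\mathbb F_q$.

For basic $\zeta$ take $\rho(\zeta)=\zeta$. For $a\in C(R)\setminus R$, the definition of $C(R)$ gives $\rho(u_a)$ of height at most $2t$. Fewer than $\gamma N$ indices remain. By Lemma 1(b), at least half of them are the only remaining index in some row of $H'$. For each such $a$, solve that row for $u_a$ and substitute the expressions already found. This defines $\rho(u_a)$, and $u_a-\rho(u_a)$ is a combination of at most $b$ members of $\Phi$.

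Repeat this step. Each round multiplies the largest height by at most $b$, and at most $1+\log_2N$ rounds are needed. All heights therefore stay at most $2tbN^{\log_2b}$. So each form $u_a-\rho(u_a)$ lies in $\mathcal F_0$ when it is produced, and closedness puts it in $\Phi$. Finally, set $\rho(\pi_{i,a})=\sum_{a'\le a}\omega_{i,a'}\rho(u_{a'})$. Its height is at most $L$, and (4) follows from the axioms by induction on $a$.

By (4), the basic coordinates span the quotient by $V(\Phi)$. This proves the bound on the codimension.

For the last assertion, extend $\rho$ linearly to all forms. If $f\in\Phi\cap\mathcal F_0$, then $\rho(f)$ involves at most $r$ coordinates and has height at most $wL^2$, so it lies in $\mathcal F$. It is a combination of $f$ and at most $w$ forms (4), so $\rho(f)\in\Phi$.

Let $\ell$ be a label in $V(\Phi)$. Then $\rho(\ell)$ is in the span of these forms $\rho(f)$. That span has dimension at most $r$, so at most $r$ of them suffice. Also, $\ell-\rho(\ell)$ is a combination of at most two forms (4). Thus $\ell$ is a combination of at most $r+2\le2w$ members of $\Phi$, and $\ell\in\Phi$. ■

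### C. A Linear System with No Light Stopping Set

Let $0<\eta<1/4$ be a constant. For a positive integer $E$ put

$$\delta=\gamma^{2r}(1-\theta/2)^E,\qquad J=\lceil1/(\eta\delta)\rceil,\qquad D=2(E+r).$$

Since $1-\theta<1-\theta/2$, we can fix a constant $E$ for which

$$2J(1-\theta)^E\le\eta.\tag{5}$$

Let $g$ be the product of $E$ test forms and $r$ uniformly chosen forms $u_a$, all independent. Take independent copies $g_1,g_1',\dots,g_J,g_J'$ of $g$, and define a random polynomial

$$Q=\sum_{i=1}^J(\lambda_ig_i+g_i')^2\ \text{ over }\mathbb Q,\qquad Q=\sum_{i=1}^J\lambda_ig_ig_i'\ \text{ over }\mathbb F_q.\tag{6}$$

The $\lambda_i$ are independent and uniform, in $[\lceil2/\eta\rceil]$ in the first case and in $\mathbb F_q$ in the second. The squares will provide non-negativity.

Let $\mathcal P$ consist of all products of $D$ forms of $\mathcal F$ and all possible values of $Q$. The system $\Sigma$ has an unknown $X_P$ for every polynomial $P\in\mathcal P$, and the following equations.

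1) For every minimal linearly dependent subset of $\mathcal P$ with at most $\max\{2w,3J\}+1$ members, take a dependency $\sum c_PP=0$ on it and impose $\sum c_PX_P=0$. By minimality all $c_P$ are nonzero.

2) Impose $X_P=0$ whenever $P$ is a product of $D$ forms of $\mathcal F$ that include an axiom or both members of a conflicting pair.

3) Impose $X_{z^D}=1$.

Let $\mathcal V$ be the list, with repetitions, of the unknowns $X_Q$ over all outcomes of the choices in (6). Let $\Lambda$ be its length. Since $w$, $J$ and $D$ are constants, $\Sigma$ and $\mathcal V$ can be written down in polynomial time.

The assignment $X_P^*=P(\mathbf p^*)$ solves $\Sigma$. It reveals $\mathbf v^*$ through $X^*_{u_az^{D-1}}=v_a^*$.

Fix a stopping set $S$ of $\Sigma$, and let $\Psi=\{P\in\mathcal P:X_P\notin S\}$. Equations 2) and 3) have weight one, so their polynomials lie in $\Psi$. Moreover:

(C) *Every $P\in\mathcal P$ that is a combination of at most $\max\{2w,3J\}$ members of $\Psi$ lies in $\Psi$.*

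Otherwise $P$, together with a minimal such collection, would give an equation of type 1) with exactly one unknown in $S$.

Let $\tau$ be a product of $i\le D$ forms of $\mathcal F$, given with its list of factors. Call $\tau$ *dead* if $\tau\sigma\in\Psi$ for every product $\sigma$ of $D-i$ forms of $\mathcal F$, and *live* otherwise. A dead product stays dead when factors are added. For $i<D$ put

$$\Phi_\tau=\{f\in\mathcal F:\tau f\text{ is dead}\}.$$

This set is closed by 2) and (C). It can only grow when factors are added to $\tau$. If $\tau$ is live, then $\Phi_\tau\ne\mathcal F$.

*Lemma 5:* Let $\tau$ be a live product of at most $D-r-2$ forms, one of which is a false label. Then $\operatorname{pr}(\Phi_\tau)\le\theta/4$.

*Proof:* Suppose not. Then Lemma 4 applies to $\Phi_\tau$ and to every closed set containing it.

As long as some conflicting pair $\{\ell,\ell'\}$ has both members outside $\Phi_\tau$, replace $\tau$ by $\tau\ell$. The new product is live because $\ell\notin\Phi_\tau$. We have $\ell'\in\Phi_{\tau\ell}$ by 2), while $\ell'\notin V(\Phi_\tau)$ by Lemma 4. So each replacement strictly enlarges $V(\Phi_\tau)$. Its codimension was at most $r$, so there are at most $r$ replacements, and the number of factors stays below $D$.

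At the end, $\tau$ is live and $\Phi_\tau$ meets every conflicting pair. By Lemma 3 some label lies outside $\Phi_\tau$, and by Lemma 4 it lies outside $V(\Phi_\tau)$. Hence there is a point $\mathbf p\ne0$ at which all of $V(\Phi_\tau)$ vanishes. By (U), $\mathbf p$ is a nonzero multiple of $\mathbf p^*$.

Let $\ell_0$ be a false label among the factors of $\tau$. The label $z-\ell_0$ conflicts with it, so $z-\ell_0\in\Phi_\tau$. It therefore vanishes at $\mathbf p$, and hence at $\mathbf p^*$. But its value at $\mathbf p^*$ is $1$, a contradiction. ■

*Lemma 6:* The system $\Sigma$ has the following properties.

(a) At most $\eta\Lambda$ entries of $\mathcal V$ are nonzero in $X^*$. Over $\mathbb Q$, all entries of $\mathcal V$ are non-negative in $X^*$.

(b) Every nonempty stopping set contains at least $(\beta-2\eta)\Lambda$ entries of $\mathcal V$, counted with repetition.

*Proof:* We have $g(\mathbf p^*)\ne0$ with probability at most $(1-\theta)^E$. Part (a) follows from (5), (6) and a union bound.

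For (b), let $S$ be nonempty. The empty product is live. Otherwise $\Psi$ would contain all products of $D$ forms, and then every $Q$ by (C).

We claim that some false label is live. Suppose that all are dead, and let $z^i$ be live with $i<D$. The set $\Phi_{z^i}$ contains every false label, and so it contains $u_a$ or $z-u_a$ for each $a$. If it also contained $z$, it would contain every $u_a$, contrary to Lemma 3. Hence $z^{i+1}$ is live. By induction $z^D$ is live, which contradicts $z^D\in\Psi$.

Take a live false label and multiply it by $2E$ independent test forms, one at a time. Before each multiplication there are at most $2E\le D-r-2$ factors. By Lemma 5, a live product stays live with conditional probability at least $1-\theta/4$ at each step. Now remove the false label, which preserves liveness, and multiply by $2r$ independent uniform forms $u_a$. By Lemma 3, each of these steps preserves liveness with conditional probability at least $\gamma$.

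The resulting product has $D$ factors and is distributed as $g_1g_1'$. For such a product, being live means lying outside $\Psi$. Therefore

$$\Pr[g_1g_1'\notin\Psi]\ge(1-\theta/4)^{2E}\gamma^{2r}\ge\delta.$$

Except with probability $(1-\delta)^J\le\eta$, some $g_ig_i'$ in (6) lies outside $\Psi$. Take the first such $i$ and condition on all choices other than $\lambda_i$.

Over $\mathbb Q$, the polynomial $Q$ is quadratic in $\lambda_i$ with linear coefficient $2g_ig_i'$. If three values of $\lambda_i$ gave members of $\Psi$, interpolation and (C) would put $g_ig_i'$ in $\Psi$. So the conditional probability of $Q\in\Psi$ is at most $2/\lceil2/\eta\rceil\le\eta$. Over $\mathbb F_q$, two such values are impossible for the same reason, and the conditional probability is at most $1/q$. In both cases $\Pr[Q\notin\Psi]\ge\beta-2\eta$. ■

### D. The Measurement Matrix

*Theorem 2:* Fix $d\ge3$ and $0<\varepsilon<1/2$. The class of non-negative recovery instances with column weights at most $d$ and

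$$k\le(1+\varepsilon)\,s/d$$

is hard. This remains true if all row weights are at most $3$, all nonzero entries of $A$ lie in $[1,2]$, and $(1-\varepsilon)n\le s\le n$.

*Proof:* Choose a rational $\eta\le\varepsilon/3$ with $(1+3\eta d)/(1-2\eta)\le1+\varepsilon$, and construct $\Sigma$ over $\mathbb Q$.

*Step 1: coefficients and row weights.* Consider a term $cX$, and write $c=2^ic'$ with $i\in\mathbb Z$ and $1\le|c'|<2$. Introduce a chain of $|i|$ new unknowns, joined to $X$ and to each other by equations $Y'-2Y=0$ or $2Y'-Y=0$, that ends in an unknown equal to $2^iX$. Use that unknown with coefficient $c'$. A stopping set contains all or none of such a chain, including $X$.

Next, replace each equation $T_1+\dots+T_l=c$ having $l\ge4$ terms by

$$T_1+T_2-Y_2=0,\qquad Y_{i-1}+T_i-Y_i=0\quad(3\le i<l),\qquad Y_{l-1}+T_l=c,$$

with new unknowns $Y_i$. Suppose a stopping set contains at most one of the unknowns in $T_1,\dots,T_l$. Peeling from the two ends shows that it contains no $Y_i$, and then none of those unknowns either.

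So every nonempty stopping set of the new system $\Sigma'$ restricts to a nonempty stopping set of $\Sigma$. The solution $X^*$ extends to $\Sigma'$, and Lemma 6 holds for $\Sigma'$ with the same list $\mathcal V$.

Each entry of $X^*$ is a known polynomial evaluated at $\mathbf p^*$, whose coordinates lie in $[0,2N^2]$. We can therefore compute, in polynomial time, an integer $\Gamma$ that bounds the absolute values of all these entries.

*Step 2: trees.* Let $\Sigma'$ have $n_0$ unknowns and $m_0$ equations. Put $n_1=(2m_0+1)n_0$ and $K=\lceil n_1/\eta\rceil$, so that $n_1\le\eta K\Lambda$.

Suppose the unknown $X$ appears $\nu\ge0$ times in $\mathcal V$. Replace it by a path that alternates between $K\nu+m_0+1$ plus nodes and $K\nu+m_0$ minus nodes. To each of $K\nu$ of the minus nodes attach $d-2$ further plus nodes. Call the other $m_0$ minus nodes *bare*. This tree has $dK\nu+2m_0+1$ nodes.

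The nodes of all the trees are the columns of $A$. Each tree edge gives a row with entry $1$ at its two ends and right-hand side $0$. Each equation of $\Sigma'$ also gives a row, with the same right-hand side. In it, a term $cX$ becomes an entry $|c|$ at a node of the tree of $X$. We use a plus node of the path if $c>0$ and a bare minus node if $c<0$, with a different node for each occurrence of $X$. Let $\mathbf y^\circ$ be the vector of right-hand sides.

The matrix $A$ has nonzero entries in $[1,2]$, row weights at most $3$, and column weights at most $d$. Its number of columns is

$$n=dK\Lambda+n_1\le(1+\eta)dK\Lambda.$$

The edge rows force every stopping set of $A$ to be a union of whole trees. The corresponding unknowns form a stopping set of $\Sigma'$. By Lemma 6(b), with $\beta=1$ in the present case,

$$s(A)\ge s:=\lceil(\beta-2\eta)dK\Lambda\rceil,\qquad(\beta-3\eta)n\le s\le n.\tag{7}$$

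Let $\mathbf x^\circ$ take the value $X^*$ on the plus nodes and $-X^*$ on the minus nodes of the tree of $X$. Then $A\mathbf x^\circ=\mathbf y^\circ$. By Lemma 6(a),

$$\|\mathbf x^\circ\|_0\le\eta dK\Lambda+n_1\le2\eta dK\Lambda.\tag{8}$$

*Step 3: a non-negative signal.* Let $Z$ consist of all minus nodes and all nodes of trees with $\nu=0$. This set is known to the reduction, and $|Z|\le K\Lambda+n_1$. By Lemma 6(a), $\mathbf x^\circ$ is non-negative outside $Z$. Put

$$\mathbf x=\mathbf x^\circ+\Gamma\mathbf 1_Z,\qquad\mathbf y=\mathbf y^\circ+\Gamma A\mathbf 1_Z.$$

Then $\mathbf x\ge0$ and $\mathbf y=A\mathbf x$, and $\mathbf y$ can be computed without knowing $\mathbf x$. By (7) and (8),

$$\|\mathbf x\|_0\le k:=\lfloor(1+3\eta d)K\Lambda\rfloor\le\frac{1+3\eta d}{1-2\eta}\cdot\frac sd\le(1+\varepsilon)\frac sd<\frac s2.$$

Thus $(A,\mathbf y,s,k)$ belongs to the stated class whenever the random choices are successful.

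*Step 4: deciding the language.* Run the supposed recovery algorithm on $(A,\mathbf y,s,k)$, stopping it at its polynomial time bound. Subtract $\Gamma\mathbf 1_Z$ from its output. For each $a\in[N]$, read the value at a plus node of the tree of $X_{u_az^{D-1}}$. Accept if these $N$ values form the indicator of an independent set of $G$ with more than $\gamma N$ vertices.

A no-instance is never accepted. A yes-instance is accepted whenever the choices are successful and the algorithm is correct, since the values read are then $\mathbf v^*$. By Lemma 2 this has probability $\Omega(N^{-2})$. Repeating $O(N^2)$ times puts the language in RP. Hence NP = RP. ■

The constant $1/d$ has the same origin in Theorem 2 as in Example 1. The minus nodes make up about a fraction $1/d$ of the columns and account for nearly all of the support. The hard part of the instance is to find the few trees whose plus nodes are nonzero.

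## V. Consequences

### A. Column-Regular Matrices with Few Rows

The matrices of Theorem 2 are irregular, and their very large stopping distance forces them to have many rows. Neither feature is needed.

*Corollary 1:* Fix $d\ge3$, $0<\varepsilon<1/2$ and $0<\alpha<1$. There are constants $B'$ and $\gamma'>0$ for which the following class of non-negative recovery instances is hard. Every column has weight exactly $d$, every row has weight at most $B'$, the nonzero entries lie in $[1,2]$, and

$$m\le\alpha n,\qquad s\ge\gamma'n,\qquad k\le(1+\varepsilon)s/d.$$

*Proof:* Start from the instance constructed for Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. Let $n$ denote its length, so $n/2\le s\le n$. Put $B=\lceil32d^2/\varepsilon\rceil$. By increasing $K$ we may assume $n\ge B$.

For each $i\in[d-1]$, split the columns of original weight at most $d-i$ into at most $\lceil n/B\rceil$ groups of size at most $B$. For a group whose variables have sum $T$, add four new variables and the rows

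$$T+\xi_1,\quad\xi_1+\xi_2,\quad\xi_2+\xi_3,\quad\xi_3+\xi_4,\quad\xi_4+\xi_1,\quad\xi_2+2\xi_3+\xi_4,$$

together with $d-3$ copies of $\xi_1+\xi_2+\xi_3+\xi_4$. Every column now has weight $d$.

Extend the signal by $\xi_1=\xi_3=2B\Gamma-T$ and $\xi_2=\xi_4=2B\Gamma+T$. These values are non-negative, and the new measurements do not depend on $T$. The number of new variables is at most $8dn/B\le\varepsilon s/(2d)$, so the sparsity is at most $(1+\varepsilon)s/d$. The new variables can be peeled once the old ones are known. Hence a nonempty stopping set restricts to a nonempty stopping set of the old matrix, and the stopping distance is still at least $s$. The matrix has at most $2n$ columns, and therefore at most $2dn$ rows.

Finally, let $b'=\lceil2d/\alpha\rceil$ and $N'=10^5b'^3n$. Take the direct sum with a matrix from $\mathcal E(N',d,b')$, and extend the signal by zeros. By Lemma 1(a), the new block has stopping distance above $n\ge s$ with probability at least $1/2$. The total length lies between $N'$ and $N'+2n=O(s)$. The number of rows is at most $2dn+\alpha N'/2\le\alpha N'$. Step 4 of the previous proof applies unchanged. ■

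### B. Signed Signals and LDPC Codes

The shift in Step 3 is what raises the sparsity to $s/d$. It is unnecessary when negative entries are allowed.

*Theorem 3:* Let $\mathbb F$ be $\mathbb Q$ or a fixed finite field, and fix $0<\varepsilon<1/6$. The class of recovery instances over $\mathbb F$ with row and column weights at most $3$ and

$$s\ge(\beta-\varepsilon)n,\qquad k\le\varepsilon n$$

is hard. Over $\mathbb Q$ the matrix may be required to be non-negative, while the signal may have entries of both signs.

*Proof:* Carry out Steps 1 and 2 over $\mathbb F$, with $d=3$ and a rational $\eta\le\varepsilon/3$. Over $\mathbb F_q$, omit the rescaling of coefficients, and attach each term $cX$ to a plus node of the path with entry $c$. Use the instance $(A,\mathbf y^\circ,s,k)$ with $k=\lfloor2\eta dK\Lambda\rfloor$. The stated bounds follow from (7) and (8). They imply $2k<s$, since $\beta\ge1/2$. Now apply Step 4 without the shift. ■

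*Example 2:* On the rational matrices of Theorem 3, the IPA recovers every non-negative signal with up to $((1-\varepsilon)n-2)/3$ nonzero entries. On the same matrices, recovering signed signals with $\varepsilon n$ nonzero entries is hard. Over $\mathbb F_2$, the theorem gives LDPC codes on which iterative decoding corrects every pattern of fewer than $(1/2-\varepsilon)n$ erasures, while correcting $\varepsilon n$ errors is hard.

## VI. Conclusion and Discussion

Assuming NP ≠ RP, we have determined what fraction of the stopping distance a polynomial-time algorithm can guarantee to recover from noise-free measurements. For non-negative signals and non-negative matrices of column weight at most $d\ge3$, the fraction is $1/d$, and the IPA achieves it. For $d=2$, Theorem 1 already comes within one of the uniqueness bound. For signed signals, and for errors over a fixed finite field, the fraction is zero from $d=3$ on.

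These statements concern the worst case over matrices. They do not prevent linear programming or verification decoding from outperforming the IPA on a particular matrix or on random signals. They show that a better uniform guarantee must use more about the matrix than its stopping distance and column weight.

Our proof over $\mathbb Q$ uses non-binary entries, because peeling in $\Sigma$ must be able to divide by integers. We do not know whether Theorem 2 holds for binary matrices. The reduction is also randomized, and it makes no attempt to avoid short cycles. A deterministic reduction, and the corresponding threshold for regular Tanner graphs of large girth, are left open.

## Appendix: Proof of Lemma 1

Generate each partition by a uniform bijection from $[N]$ to $N$ slots arranged in blocks of size $b$. Fix $S$ with $|S|=i\le N/(64b)$, and place its elements one at a time in each of the $\Delta$ partitions. A placement is a *collision* if its block already contains an element of $S$. Given the past, this has probability at most $ib/(N-i)\le2ib/N$. Hence

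$$\Pr[\text{at least }c\text{ collisions}]\le2^{\Delta i}(2ib/N)^c.\tag{9}$$

A block containing $l\ge2$ elements of $S$ accounts for $l-1\ge l/2$ collisions. So if there are $c$ collisions in all, at least $\Delta i-2c$ rows contain exactly one element of $S$. There are at most $(eN/i)^i$ sets of size $i$.

(a) A stopping set has at least $\Delta i/2$ collisions. For $\Delta\ge3$ and $i\le N/(10^5b^3)$, the expected number of stopping sets of size $i$ is, by (9), at most

$$\big[(eN/i)(8ib/N)^{3/2}\big]^i=\big[e(8b)^{3/2}(i/N)^{1/2}\big]^i\le5^{-i}.$$

The sum over $i\ge1$ is less than $1/2$.

(b) If $S$ has fewer than $\Delta i/4$ collisions, then at least $\Delta i/2$ rows contain exactly one element of $S$. Each element lies in $\Delta$ rows, so at least $i/2$ elements lie in such a row. By (9), the expected number of sets of size $i$ with at least $\Delta i/4$ collisions is at most

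$$\big[(eN/i)(32ib/N)^{\Delta/4}\big]^i=\big[32eb\,(32ib/N)^{\Delta/4-1}\big]^i\le(87/1024)^i.$$

Here we used $32ib/N\le1/2$ and $\Delta/4-1\ge\log_2b+10$. Again the sum is less than $1/2$. ■
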